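# LeakGuard: Byzantine-robust Asynchronous Federated Learning with a Leaked Trusted Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

A server with $N$ trusted examples can run federated learning (FL) with any number of malicious clients. The main theorem for AFLGuard bounds the error of a $d$-dimensional model by $O(\sqrt{d/N})$, which the server could reach without any client. Later work removes the dimension, but assumes that the attacker knows nothing about the trusted examples. We propose *LeakGuard* and analyze it against an attacker who has read $k$ of these examples, without the server knowing which. LeakGuard keeps the AFLGuard bound for every $k$ and improves it in two ranges. For well-conditioned losses with sub-Gaussian gradients, and apart from a term that vanishes as the benign clients' datasets grow, its error is $\tilde O(N^{-1/2}+\sqrt{k\min\{k,d\}}/N)$ when $k\le0.49N$. It is $\tilde O((d/N)^{1/4})$ when only a handful of examples remain secret. Lower bounds for all FL methods show that the first rate is optimal up to logarithms, and that the second is too when $d\ge N$ and at most $\sqrt N$ examples remain secret.

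## 1 Introduction

**Background and Motivation:** When most clients may be malicious, the server needs information that they do not control. AFLGuard, by Fang, Liu, Gong and Bentley [1], compares each client update with a gradient computed on a small trusted dataset. For strongly convex expected losses, its main theorem gives error $O(\sqrt{d/N})$. This guarantee survives even if the trusted dataset is public, but it does not improve with the amount of benign client data.

Liu et al. [2] obtain a dimension-free error by keeping the trusted dataset completely secret. Complete secrecy is a strong requirement. Trusted examples may be taken from public sources or contributed by people who also operate clients. The server can check that an example is clean, but it cannot check who has seen it. Even one known example lets the attacker find a direction in which the average trusted gradient is wrong by about $\sqrt d/N$.

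**Our Work:** We study the error as a function of the number $k$ of leaked examples. Let $s=N-k$. Table 1 summarizes the results.

**Table 1:** Error when benign clients have large datasets, for sub-Gaussian gradients and constant condition number, up to logarithms. The AFLGuard bound is $\sqrt{d/N}$ in every row.

| Leak | LeakGuard (Theorem 1) | Lower bound (Theorem 2) |
|---|---|---|
| $k\le0.49N$ | $N^{-1/2}+\sqrt{k\min\{k,d\}}/N$ | the same |
| $\sqrt N<s\le N/2$ | $\min\{\sqrt{d/N},(d/N)^{1/4}\}$ | $\min\{\sqrt{d/N},d^{1/4}/\sqrt s\}$ |
| $C\le s\le\sqrt N$ | $\min\{\sqrt{d/N},(d/N)^{1/4}\}$ | the same |
| $s=0$ | $\sqrt{d/N}$ | the same |

Our contributions are the following.

- We give a polynomial-time method whose error has no polynomial dependence on $d$ when a minority of the trusted examples has leaked. This part does not need $N\gtrsim d$.
- We show that a few secret examples at unknown positions reduce $\sqrt{d/N}$ to its square root.
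- We prove lower bounds. They show in particular that dimension-free error becomes impossible once half of the trusted dataset has leaked.

## 2 Preliminaries and Related Work

### 2.1 Background on Federated Learning

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $B(a,R)$ for a closed ball, and $y_+=\max\{y,0\}$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithms of the problem parameters.

**Setup:** There are $n$ clients, and a benign client $i$ holds a set $X_i$ of $m$ examples. The goal is to estimate the minimizer $\theta^*\in\mathbb R^d$ of $F(\theta)=\mathbb E_{x\sim\mathcal D}f(\theta,x)$. We write $\nabla f(\theta,X)$ for the average gradient over a set $X$, and assume as usual that $\mathbb E\nabla f(\theta,x)=\nabla F(\theta)$.

**Asynchronous FL:** Messages arrive one at a time, and the server answers each with its current models. Our server buffers the messages and *refreshes* its models $T$ times, for example after every fixed number of messages. The period leading up to a refresh is an *epoch*, and $\theta^t$ is the global model after refresh $t$.

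### 2.2 Byzantine-robust FL

**Defenses with a Trusted Dataset:** Zeno++ [3], FLTrust [4] and AFLGuard [1] compare client updates with a server update. The analyses in [1, 4] use the uniform concentration argument of Chen, Su and Xu [5], which costs $\sqrt{d/N}$. The recent guarantee for Grad-BANT [6] also contains the full error of the trusted gradient.

**Semi-verified Learning:** Charikar, Steinhardt and Valiant [7] proposed extracting a short list of candidates from untrusted data and selecting one with trusted data. The closest result to ours is that of Liu et al. [2]. For synchronous FL with $h$ benign clients and $k=0$, they bound the error by
$$\tilde O\Big(\sqrt{n/h}\,\big(N^{-1/2}+\sqrt{(1+d/h)/m}\big)\Big).$$
We know of no earlier analysis of how the optimal error depends on $k$.

**Techniques from Earlier Work:** Our list of directions comes from the subspace filter SIFT [8], which [2] also uses. We control the reuse of trusted data by counting transcripts, as in adaptive data analysis [9, 10]. Trimmed means [11] and buffering [12] are standard in robust FL. One of our attacks runs the local bouncy particle sampler [13] with exact subsampling [13, 14]. Another is analyzed by Ingster's second-moment method [15].

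**Differences between LeakGuard and AFLGuard:** AFLGuard compares whole gradient vectors, so it inherits the noise of all $d$ coordinates. LeakGuard asks scalar questions about what the clients propose, and combines the answers so that leaked examples have limited influence.

## 3 Problem Formulation

**Threat Model:** The attacker controls any number of clients and all delays. It knows the method, the distribution $\mathcal D$, the data of all clients, and every message sent. Before training, it chooses at most $k$ positions of the trusted dataset and reads the examples there. This choice may be random, but is independent of the data and of the server's coins. We call these examples *leaked* and the others *secret*. The attacker cannot modify them.

**Defense Goals:** The method should keep the AFLGuard guarantee for every leak, and should benefit from the benign clients whenever the leak permits.

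**Server's Capability and Knowledge:** The server holds a trusted dataset $X_s$ of size $N=2M$. It knows the bound $k$, the constants in Section 5, and a point $\theta^0$ with $\|\theta^0-\theta^*\|\le R_0$. It does not know which examples have leaked.

## 4 LeakGuard

**Intuitions:** The server trains an *anchor* $a$ on half of its data and audits client proposals on the other half. If most audit examples are secret, a trimmed mean estimates the slope of $F$ along any proposed direction.

If most have leaked, the server instead scores a proposed model by its *largest* loss increase over $a$ on a single example. One secret example keeps this score from being much too low. For a benign model, which is independent of all audit examples, the score is not much too high. Both errors are proportional to $\|a-\theta^*\|\approx\sqrt{d/N}$. Since excess loss is quadratic in distance, the resulting model error is $(d/N)^{1/4}$.

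**Parameters:** With the constants of Section 5 and $\kappa=L/\mu$, define
$$\psi(y)=\sqrt{2y}+2\rho y,\qquad W=2+\frac{6\sqrt{\kappa d}\,(H+L)R_0(N+m)}{\alpha_1},$$
$$D_0=d\log5+\log(16/\beta),\qquad D=D_0+d\log W.$$
To *train on $X$* means to run $\lceil8\kappa\log W\rceil$ steps of $\theta\leftarrow\theta-\nabla f(\theta,X)/L$ from $\theta^0$.

The server splits $X_s$ uniformly at random into halves $X_a$ and $X_b$. Put $R_s=13\alpha_1\psi(D_0/M)/\mu$. If
$$8\alpha_2\psi(D/M)\le\mu\tag{1}$$
and $R_s\le R_0$, the server trains $a$ on $X_a$ and sets $R=R_s$. Otherwise it sets $(a,R)=(\theta^0,R_0)$. Our analysis lets the attacker learn the split and all of $X_a$ once training starts.

**Acceptance Criteria:** The server maintains a working model $w^t$, with $w^0=\theta^0$, by one of two rules.

*Loss rule.* Each benign client trains a model on its own data and submits it. The server stores the first submission of each client if it lies in $B(a,2R)$. At a refresh, $w^t$ is the stored model with the smallest score
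$$\mathrm{Score}(z)=\max_{x\in X_b}\big(f(z,x)-f(a,x)\big),$$
or $a$ if no model is stored.

*Slope rule.* Benign clients send $g_i=\nabla f(w^{t-1},X_i)$. The server keeps one gradient per client for the current working model and passes these to Algorithm 2. It normalizes the listed vectors, replacing zero by a fixed unit vector.

For each resulting direction $v$, it averages the values $\langle\nabla f(w^{t-1},x),v\rangle$ over $x\in X_b$. If $k\log N\le D$, it first deletes the $b=\min\{k,\lfloor0.495M\rfloor\}$ largest and the $b$ smallest values. It clips the average to $\pm3\sqrt\kappa LR_0$ and rounds it toward zero to a multiple of $\alpha_1/N$, obtaining $\hat\sigma_v$. For the direction with the largest $|\hat\sigma_v|$, it sets
$$w^t=w^{t-1}-\hat\sigma_v v/L.$$
If no gradient has arrived, $w^t=w^{t-1}$.

**Algorithm of LeakGuard:**

> **Algorithm 1 (server).**
> 1. Split $X_s$ and compute $(a,R)$.
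> 2. For $t=1,\dots,T$:
>    - Collect messages until the next refresh, whose time is chosen without looking at $X_b$.
>    - Compute $w^t$ by the chosen rule.
>    - Let $\theta^t$ be the projection of $w^t$ onto $B(a,R)$. Publish $w^t$ and $\theta^t$.

> **Algorithm 2 (list construction, after [8]).** The input is $g_1,\dots,g_{n'}$ with $n'\le n$. Put these vectors on the list. For each $p=1,\dots,\min\{n',d\}$, set all weights $c_i=1$ and repeat:
> 1. Let $(\lambda_l,u_l)$ be the eigenpairs of $\Sigma=\sum_ic_ig_ig_i^\top$ in decreasing order, and let $P=\sum_{l\le p}u_lu_l^\top$.
> 2. Add every $Pg_i$ to the list. If $\lambda_p=0$, go to the next $p$.
> 3. Set $y_i=\sum_{l\le p}\langle g_i,u_l\rangle^2/\lambda_l$ and $c_i\leftarrow c_i\big(1-y_i/\max_{j:c_j>0}y_j\big)$.

Each execution of step 3 sets a positive weight to zero. The list therefore has at most $n+n^2(n+1)\le3n^3$ entries.

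## 5 Theoretical Security Analysis

Fix $\beta\in(0,1)$ and $\rho\ge0$, and let $\Omega=B(\theta^*,3\sqrt\kappa R_0)$. Call $Y$ *$\alpha$-sub-exponential* if $\mathbb Ee^{\varphi Y}\le e^{\alpha^2\varphi^2/2}$ whenever $\rho\alpha|\varphi|\le1$. The sub-Gaussian case is $\rho=0$. Let $q(\theta,x)=\nabla f(\theta,x)-\nabla f(\theta^*,x)$.

**Assumption 1.** $F$ is $\mu$-strongly convex and $\nabla F$ is $L$-Lipschitz.

**Assumption 2.** For every unit vector $v$, $\langle\nabla f(\theta^*,x),v\rangle$ is $\alpha_1$-sub-exponential.

**Assumption 3.** For every unit vector $v$ and every $\theta\in\Omega$, $\langle q(\theta,x)-\mathbb Eq(\theta,x),v\rangle$ is $\alpha_2\|\theta-\theta^*\|$-sub-exponential.

**Assumption 4.** With probability at least $1-\beta/4$, $\nabla f(\cdot,x)$ is $H$-Lipschitz on $\Omega$ for every example $x$ of the server and the benign clients.

**Assumption 5.** These examples are independent draws from $\mathcal D$.

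**Remark.** These are the assumptions of [1], with $\rho=\max_i\rho_i/\alpha_i$ in its notation. There, Assumption 4 concerns the average over $X_s$ and is required for every $\beta$, so that average is almost surely Lipschitz. Exchanging one example shows that the difference of two per-example gradients is almost surely Lipschitz, and hence so is each one. The two versions thus differ only in the value of $H$, which enters through $\log W$.

Define
$$J=T\log(3n^3W)+\log\frac{32N}\beta,\qquad \Delta=\psi\Big(\frac JN\Big)+\frac kN\,\psi\Big(\min\Big\{\log N,\frac Dk\Big\}\Big),$$
where the last term is zero for $k=0$. The clients' data enter through
$$\varepsilon_1=\psi\Big(\frac{D+\log2n}m\Big),\qquad \varepsilon_h=\min\Big\{\varepsilon_1,\ \sqrt{\frac nh}\Big[\sqrt{\frac{\log eh}h}\,\psi\Big(\frac Dm\Big)+\psi\Big(\frac{\log2n}m\Big)\Big]\Big\}.$$

**Theorem 1.** *Under Assumptions 1–5, LeakGuard has the following guarantees for any number of malicious clients.*

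*(a) Suppose (1) holds. For either rule, any leak and any delays, with probability at least $1-\beta$, every $t\ge1$ satisfies*
$$\|\theta^t-\theta^*\|\le\frac{26\alpha_1}\mu\,\psi(D_0/M).$$

*(b) Use the loss rule. Suppose (1) holds, $8\alpha_2\varepsilon_1\le\mu$, and some benign model arrives before refresh $T$. With probability at least $1-\beta-2^{-s}$,*
$$\|\theta^T-\theta^*\|\le\frac{C\alpha_1}\mu\Big(\varepsilon_1+\sqrt{\psi(D_0/N)\,\psi(J)}\Big).$$

*(c) Use the slope rule. Suppose $k\le0.49N$, $\alpha_2(\varepsilon_h+\Delta)\le c\mu$, and at least $h\ge1$ benign clients deliver a current gradient in each epoch. With probability at least $1-\beta-e^{-cN}$, every $t\le T$ satisfies*
$$\|\theta^t-\theta^*\|\le\sqrt\kappa R_0\,e^{-t/(8\kappa)}+\frac{C\alpha_1}\mu(\varepsilon_h+\Delta).$$

*Proof.* See Appendix A.1. ∎

**Remark (comparison with [1]).** The bound in [1] needs a positive contraction parameter. This forces $\alpha_2\sqrt{d/N}\lesssim\mu$ up to logarithms, which corresponds to (1). Its concentration lemma also restricts attention to the range where $\psi(y)\asymp\sqrt y$. In that range, (a) gives the same order of error as [1].

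For $\rho=0$ and $T=\lceil8\kappa\log W\rceil$, the bounds in (b) and (c) are $\alpha_1/\mu$ times
$$\tilde O\Big(\varepsilon_1+(d/N)^{1/4}\Big)\qquad\text{and}\qquad\tilde O\Big(\varepsilon_h+\sqrt{\kappa/N}+\sqrt{k\min\{k,d\}}/N\Big).$$
Part (b) improves on (a) when $d\gg N$, where (1) requires a small $\alpha_2$. Exponential-family losses $A(\theta)-\langle\theta,\phi(x)\rangle$, for example, have $\alpha_2=0$.

Part (c) does not need (1). For the linear regression model of [1, Lemma 1], it applies once $N$ is polylogarithmic, $m\ge C(D+\log 2n)$ and $k\le cN/\log N$. The theorem in [1] needs $N\gtrsim d$ for that model.

**Remark (comparison with [2]).** At $k=0$ and $\rho=0$, part (c) has the client term of [2] up to logarithms, and replaces $\sqrt{n/(hN)}$ by $\sqrt{\kappa/N}$. Its order does not change until about $\sqrt N$ examples have leaked. The responding benign clients may differ between epochs. Any constant below $1/2$ can replace $0.49$ if the other constants are adjusted.

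**Theorem 2.** *Let $f(\theta,x)=\frac\mu2\|\theta\|^2-\langle\theta,x\rangle$ and $x\sim\mathcal N(\mu\theta^*,\alpha_1^2I_d)$, so that Assumptions 1–5 hold with $L=H=\mu$ and $\alpha_2=\rho=0$. Let $\theta^0=0$ and $R_0\ge Cd\alpha_1/\mu$, and let the number of benign clients be $h\le n/2$. For every $m$ and every FL method, there are $\theta^*\in B(0,R_0)$, a set of $h$ benign clients, and an attack such that the error is at least $c\,r\alpha_1/\mu$ with probability at least $c$. Here one may take*

*(a) $r=\dfrac1{\sqrt N}+\dfrac{\sqrt{k\min\{k,d\}}}{N\sqrt{\log eN}}$ for every $k$;*

*(b) $r=\min\Big\{\sqrt{\dfrac dN},\Big(\dfrac d{N+s^2}\Big)^{1/4}\Big\}$ if $1\le s\le N/2$;*

*(c) $r=\sqrt{d/N}$ if $s=0$.*

*Proof.* See Appendix A.2. ∎

**Remark.** Theorem 2 holds even without delays and even if clients upload their data. By part (c), some secrecy is necessary for any improvement on the error order of [1].

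## 6 Conclusion and Future Work

The $\sqrt{d/N}$ error of AFLGuard is optimal for a public trusted dataset, and partial secrecy is enough to improve it. We determined the optimal dependence on $(d,N,k)$, up to logarithms, for $k\le0.49N$ and for $C\le s\le\sqrt N$. For $\sqrt N<s\le N/2$, our bounds agree in the exponent of $d$ but can differ by a factor of up to $N^{1/4}$. We do not claim optimality in $\kappa$ or in the client term, and we have not run experiments. It also remains open to obtain Theorem 1(c) without requiring benign gradients in every epoch.

## A Appendix

### A.1 Proof of Theorem 1

We derive the theorem from Lemmas 1–4, which are stated and proved afterwards. Write
$$\nu(\theta)=\alpha_1+\alpha_2\|\theta-\theta^*\|,\qquad \mathcal E(\theta)=\sqrt{2(F(\theta)-F(\theta^*))/\mu},\qquad Q=3n^3W.$$
Strong convexity gives $\|\theta-\theta^*\|\le\mathcal E(\theta)$. The function $\psi$ is increasing and subadditive. Moreover, $l\psi(y/l)$ increases in $l$, and $\psi(y/l)\le\psi(y)/\sqrt l$ for $l\ge1$. For the average $\bar Y$ of $l$ independent $\alpha$-sub-exponential variables, the standard tail bound [16, Chapter 2] gives
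$$\mathbb P\{\bar Y>\alpha\psi(y/l)\}\le e^{-y}.\tag{2}$$

Condition on the leaked positions and the split. Apply Lemma 1 with $y=0$ to $X_a$ and to the leaked part of $X_b$. Apply it with $y=l\log2n$ to the joint data of each set of $l$ benign clients. Since $\sum_{l\ge1}\binom nl(2n)^{-l}\le1$, these bounds and Assumption 4 hold together with probability at least $1-5\beta/8$. We call this the *good event*. The further failure probabilities below are computed without conditioning on it.

**Part (a).** For any vector $g$, smoothness gives
$$F(w-g/L)\le F(w)-\frac{\|\nabla F(w)\|^2}{2L}+\frac{\|g-\nabla F(w)\|^2}{2L}.\tag{3}$$
If the anchor is trained, then (1), (3) and Lemma 1 let us apply Lemma 2 with $A=3\alpha_1\psi(D_0/M)$. Its transient term is at most $\sqrt\kappa R_0/W\le\alpha_1/(\mu(N+m))$, so $\|a-\theta^*\|\le R_s$.

Thus $\theta^*\in B(a,R)$ on the good event, whether or not the anchor is trained. By the properties of projection,
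$$\|\theta^t-\theta^*\|\le\min\{2R,\|w^t-\theta^*\|\}.\tag{4}$$
Under (1) we have $R\le R_s$, which proves (a).

**Part (b).** If $13\alpha_1\varepsilon_1/\mu>R$, then (4) already proves the claim. Otherwise, (3) and Lemma 2 with $A=3\alpha_1\varepsilon_1$ show that every benign model $z^\circ$ satisfies
$$\mathcal E(z^\circ)\le13\alpha_1\varepsilon_1/\mu\le R.$$
Such a model lies in $B(a,2R)$ and is stored when it arrives.

Fix $a\in B(\theta^*,R)$ and $z\in B(a,2R)$. For a fresh example $x$, consider
$$Y(z,x)=f(z,x)-f(a,x)-F(z)+F(a).$$
With $\theta_y=a+y(z-a)\in B(\theta^*,3R)\subseteq\Omega$, we have
$$Y(z,x)=\langle\nabla f(\theta^*,x),z-a\rangle+\int_0^1\langle q(\theta_y,x)-\mathbb Eq(\theta_y,x),z-a\rangle\,dy.$$
The first term is $2R\alpha_1$-sub-exponential. By Jensen's inequality, the second is $6R^2\alpha_2$-sub-exponential. Condition (1) gives $\alpha_2R\le2\alpha_1$. By (2), except with probability $4e^{-J}$,
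$$|Y(z,x)|\le\zeta:=14R\alpha_1\psi(J).\tag{5}$$

With probability at least $1-2^{-s}$ over the split, $X_b$ contains a secret example. Let $x^\dagger$ be the first one. We apply (5) to two families of pairs, restricted to models in $B(a,2R)$:

- every benign model with every example of $X_b$;
- every model in the set of Lemma 3 with $x^\dagger$.

In each pair, the example is independent of the model and of $a$. The total failure probability is at most $4(nN+Q^T)e^{-J}\le\beta/4$. For a stored benign model $z^\circ$, we obtain
$$F(w^T)-F(a)-\zeta\le\mathrm{Score}(w^T)\le\mathrm{Score}(z^\circ)\le F(z^\circ)-F(a)+\zeta.$$
Hence $\mathcal E(w^T)^2\le\mathcal E(z^\circ)^2+4\zeta/\mu$. Together with $R\le R_s$ and (4), this proves (b).

**Part (c).** We bound the slope errors, show that the list contains a good direction, and then apply Lemma 2.

*Step 1: slopes.* By Hoeffding's inequality for sampling without replacement [17], $X_b$ contains at most $b$ leaked examples, except with probability $e^{-cN}$.

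Fix a query $(w,v)$ from Lemma 3 with $w\in\Omega$. Put $\sigma_v=\langle\nabla F(w),v\rangle$ and $Y_x=\langle\nabla f(w,x),v\rangle-\sigma_v$. For a fixed nonempty set $I$ of secret examples in $X_b$, Assumptions 2–3 and (2) give
$$\mathbb P\Big\{\Big|\sum_{x\in I}Y_x\Big|>\nu(w)\,|I|\,\psi(y/|I|)\Big\}\le4e^{-y}.\tag{6}$$

Suppose first that $k\log N\le D$, so the server trims. Fix a set $U$ of $M-b$ secret examples in $X_b$. For $i>b$, the $i$th largest of all $M$ values is at most the $(i-b)$th largest value in $U$. The symmetric statement holds for the smallest values. The trimmed sum of the $Y_x$ therefore has absolute value at most
$$\Big|\sum_{x\in U}Y_x\Big|+\max_{I\subseteq U,\,|I|=b}\Big|\sum_{x\in I}Y_x\Big|.$$
Apply (6) to $U$ with $y=J$, and to each of the at most $N^b$ sets $I$ with $y=J+b\log N$. Except with probability $8e^{-J}$, the display is at most $\nu(w)[2M\psi(J/M)+k\psi(\log N)]$. The server divides the trimmed sum by $M-2b\ge M/100$.

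Suppose instead that $k\log N>D$. By (6) with $y=J$, the secret examples contribute at most $\nu(w)M\psi(J/M)$ to the sum. On the good event, the leaked examples contribute at most $3\nu(w)k\psi(D/k)$.

In both cases clipping cannot increase the error, since $|\sigma_v|\le3\sqrt\kappa LR_0$. Rounding adds at most $\alpha_1/N$. A union bound over the queries costs $8Q^Te^{-J}\le\beta/4$. Thus every query made at a point $w\in\Omega$ satisfies
$$|\hat\sigma_v-\sigma_v|\le C\nu(w)\Delta.\tag{7}$$

*Step 2: directions.* Let $w\in\Omega$ be the working model and let $\mathcal H$ be a set of $h$ responding benign clients. On the good event, the average of $g_i-\nabla F(w)$ over any $l$ of them has norm at most
$$r_l=3\nu(w)\big[\psi(D/m)/\sqrt l+\psi(\log(2n)/m)\big].$$
For every unit vector $v$, the $l$th largest value of $\langle g_i-\nabla F(w),v\rangle$ is then at most $r_l$. The same holds for $-v$. Consequently,
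$$\sum_{i\in\mathcal H}\langle g_i-\nabla F(w),v\rangle^2\le2\sum_{l\le h}r_l^2\le36\nu(w)^2\big[\psi(D/m)^2\log eh+h\,\psi(\log(2n)/m)^2\big].$$
Each benign $g_i$ is also on the list and lies within $3\nu(w)\varepsilon_1$ of $\nabla F(w)$. With Lemma 4, this shows that some listed vector is within $42\nu(w)\varepsilon_h$ of $\nabla F(w)$. Its direction $v$ satisfies
$$|\sigma_v|\ge\|\nabla F(w)\|-84\nu(w)\varepsilon_h.\tag{8}$$

*Step 3: descent.* Let $G=\|\nabla F(w)\|$ and $\delta=C_1\nu(w)(\varepsilon_h+\Delta)$, with $C_1$ a large absolute constant. By (7) and (8), the selected direction satisfies $|\sigma_v|\ge G-\delta$ and $|\hat\sigma_v-\sigma_v|\le\delta$. In particular $\sigma_v^2\ge G^2/2-\delta^2$. Smoothness gives
$$F(w-\hat\sigma_vv/L)\le F(w)-\frac{\sigma_v^2}{2L}+\frac{(\hat\sigma_v-\sigma_v)^2}{2L}\le F(w)-\frac{G^2}{4L}+\frac{\delta^2}L.$$
Take $c\le1/(4C_1)$ and $A=C_1\alpha_1(\varepsilon_h+\Delta)$, so that $\delta\le A+\frac\mu4\|w-\theta^*\|$. If $4A/\mu\le R_0$, Lemma 2 and (4) prove (c). Otherwise (c) follows from (4) and $R\le R_0$. ∎

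We now prove the four lemmas. The first follows the covering argument of [5].

**Lemma 1.** *Let $y\ge0$, and let $X$ be a nonempty set of trusted or benign examples at fixed positions, with $|X|\le2(N+m)(D_0+y)$. Outside an event of probability $\beta e^{-y}/8$, the event in Assumption 4 implies that all $\theta\in\Omega$ satisfy*
$$\|\nabla f(\theta,X)-\nabla F(\theta)\|\le3\alpha_1\psi\Big(\frac{D_0+y}{|X|}\Big)+2\alpha_2\psi\Big(\frac{D+y}{|X|}\Big)\|\theta-\theta^*\|.$$

*Proof.* Let $\omega=\alpha_1/((H+L)(N+m))$. The grid $\theta^*+(\omega/\sqrt d)\mathbb Z^d$ has at most $W^d$ points in $\Omega$. The unit sphere has a $\frac12$-net of size at most $5^d$, and the norm of a vector is at most twice its largest inner product with this net.

Apply (2) to Assumption 2 for each net vector, and to Assumption 3 for each net vector and grid point. This gives the inequality on the grid with $2\alpha_1$ in place of $3\alpha_1$. The failure probability is at most $5^de^{-D_0-y}+(5W)^de^{-D-y}=\beta e^{-y}/8$.

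For general $\theta$, round each coordinate of $\theta-\theta^*$ toward zero. This does not increase the distance to $\theta^*$. It changes the left side by at most $(H+L)\omega=\alpha_1/(N+m)\le\alpha_1\psi((D_0+y)/|X|)$. ∎

**Lemma 2.** *Let $w^0=\theta^0$ and $0\le4A/\mu\le R_0$. Suppose that whenever $w^t\in\Omega$,*
$$F(w^{t+1})\le F(w^t)-\frac{\|\nabla F(w^t)\|^2}{4L}+\frac1L\Big(A+\frac\mu4\|w^t-\theta^*\|\Big)^2.$$
*Then $\mathcal E(w^t)\le\sqrt\kappa R_0e^{-t/(8\kappa)}+4A/\mu$ for all $t$.*

*Proof.* Let $\Phi_t=F(w^t)-F(\theta^*)$ and $G=\|\nabla F(w^t)\|$. Strong convexity gives $\mu\|w^t-\theta^*\|\le G$ and $G^2\ge2\mu\Phi_t$. Since $(A+G/4)^2\le2A^2+G^2/8$, we have
$$\Phi_{t+1}\le\Big(1-\frac1{4\kappa}\Big)\Phi_t+\frac{2A^2}L$$
whenever $w^t\in\Omega$. Induction gives $\Phi_t\le e^{-t/(4\kappa)}LR_0^2/2+8A^2/\mu$. This implies the stated bound, which in turn gives $w^t\in\Omega$ and lets the induction continue. ∎

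A *query* is a model scored by the loss rule, or a pair $(w,v)$ evaluated by the slope rule.

**Lemma 3.** *Fix all coins and all examples except the secret examples of $X_b$. These determine a set of at most $Q^T$ queries that contains every query the server makes.*

*Proof.* The secret examples of $X_b$ affect the execution only through the outcomes of refreshes. An outcome is a client index, or a list index together with one of at most $W$ rounded slopes. It therefore takes at most $Q$ values.

The first $t-1$ outcomes determine all messages and delays up to refresh $t$. They thus determine the at most $3n^3\le Q/2$ queries of that refresh. The total over all outcome sequences is at most $\sum_{t\le T}Q^{t-1}\cdot Q/2\le Q^T$. ∎

The last lemma adapts the analysis of SIFT [8].

**Lemma 4.** *Suppose a set $\mathcal H$ of $h$ inputs satisfies $\sum_{i\in\mathcal H}(g_i-g)(g_i-g)^\top\preceq h\eta^2I$. Then Algorithm 2 lists a vector within $7\eta\sqrt{n/h}$ of $g$.*

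*Proof.* Let $p=\lceil4n/h\rceil\le5n/h$. If $p>\min\{n',d\}$, the matrix in the hypothesis has rank below $p$. Taking its trace shows that some input has $\|g_i-g\|^2\le p\eta^2$.

Otherwise, consider the run for this $p$ up to the first pass with $\lambda_p\le4n\eta^2$. Let $c_{\mathcal H}$ be the total weight of $\mathcal H$ and $\bar g$ its weighted mean. In each earlier pass put $Z=\sum_{l\le p}u_lu_l^\top/\lambda_l$. Then $\sum_ic_iy_i=p$. Since $c_{\mathcal H}\bar g\bar g^\top\preceq\Sigma$, we also have
$$\sum_{i\in\mathcal H}c_iy_i\le c_{\mathcal H}\,\bar g^\top Z\bar g+\sum_{i\in\mathcal H}c_i(g_i-g)^\top Z(g_i-g)\le1+\frac{ph}{4n}\le\frac{ph}{2n}.$$
So at most a fraction $h/(2n)$ of the removed weight belongs to $\mathcal H$. At most $n$ weight is removed in total, and hence $c_{\mathcal H}\ge h/2$ throughout.

At the pass with $\lambda_p\le4n\eta^2$, Jensen's inequality gives $\|\bar g-g\|^2\le2\eta^2$. Moreover, $\|(I-P)\bar g\|^2\le\lambda_p/c_{\mathcal H}\le8n\eta^2/h$. Taking a trace shows that some $i\in\mathcal H$ has $\|P(g_i-g)\|^2\le p\eta^2$. Therefore
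$$\|Pg_i-g\|\le\|P(g_i-g)\|+\|(I-P)\bar g\|+\|\bar g-g\|\le7\eta\sqrt{n/h}.\qquad∎$$

### A.2 Proof of Theorem 2

Rescale so that $\mu=\alpha_1=1$, and write the trusted examples as $x_j=\theta^*+\xi_j$. The attacker draws a shift $u$ from the leaked $\xi_j$ and its own coins. Then $h$ malicious clients follow the protocol on data drawn from $\mathcal N(\theta^*+u,I)$, and the other malicious clients stay silent. The message schedule is fixed.

Call a law of $(u,\xi_1,\dots,\xi_N)$ *symmetric* if it is invariant under
$$(u,\xi_1,\dots,\xi_N)\mapsto(-u,\xi_1-u,\dots,\xi_N-u).$$
This map exchanges the true model with the fake one. Call $r$ *attainable* if, for an absolute constant $p>0$, the attacker can produce a law within total variation $p/8$ of a symmetric law $\mathsf P$ with
$$\mathsf P\{\|u\|\ge2r\}\ge p\qquad\text{and}\qquad\mathbb E_{\mathsf P}\|u\|\le\sqrt d.$$
Lemma 5 turns every attainable $r$ into a lower bound.

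For the term $1/\sqrt N$, let $u=\pm v/(2\sqrt N)$ for a fixed unit vector $v$ and a random sign. The law under which the $\xi_j$ are independent $\mathcal N(u/2,I)$ given $u$ is symmetric. It is within total variation $1/(4\sqrt{2\pi})<1/8$ of the law in which the $\xi_j$ are standard normal and independent of $u$. So $1/(4\sqrt N)$ is attainable with $p=1$ and no leak.

Lemma 6 gives the other term of (a), and Lemma 7 gives (b) and (c). ∎

**Lemma 5.** *If $r$ is attainable and $R_0\ge64d/p^2$, then every method has error at least $r$ with probability at least $p/8$ on some instance.*

*Proof.* Fix two disjoint groups of $h$ clients, and let a fair coin decide which is benign. Draw $(u,\xi)\sim\mathsf P$. Independently draw $\bar\theta\sim\mathcal N(0,\ell^2I)$ with $\ell=8\sqrt d/p$, and set $\theta^*=\bar\theta-u/2$.

The symmetry exchanges $\theta^*$ with $\theta^*+u$ and fixes every $x_j$. Given the trusted dataset and the means of the two groups, each mean is therefore equally likely to be $\theta^*$. The clients' data carry no further information about which it is. Any output is at distance at least $\|u\|/2$ from one of the means, so the error is at least $r$ with probability at least $p/2$.

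Now make three changes:

1. Set $\theta^*=\bar\theta$. This changes the law of $(\theta^*,u,\xi)$ by at most $\mathbb E\|u\|/\ell\le p/8$ in total variation.
2. Replace $\mathsf P$ by the attacker's law, at cost $p/8$.
3. Discard the event $\|\theta^*\|>R_0$, which has probability at most $\ell\sqrt d/R_0\le p/8$.

The remaining error probability is at least $p/8$. Averaging gives a fixed $\theta^*$ and a fixed benign group. ∎

**Lemma 6.** *The value $c\sqrt{k\min\{k,d\}}/(N\sqrt{\log eN})$ is attainable.*

*Proof.* Let $c_1$ be a small absolute constant, and put
$$\lambda=\sqrt{2\log eN},\qquad\tau=\frac{c_1k}{N\lambda}\le c_1,\qquad d'=\min\{d,\lfloor c_1N\tau\rfloor\}.$$
If $d'=0$, then $k/(N\lambda)\le C/N$ and the construction without a leak suffices. Otherwise $d'\ge c\min\{k,d\}/\lambda$. We work in the first $d'$ coordinates and set $u=0$ in the others.

*The process.* Run the local bouncy particle sampler [13] for time $\tau$. Start from $\xi_j(0)=\xi_j$ and an independent uniform unit vector $v(0)$. Between jumps, $\dot\xi_j=v$ for every $j$. At rate $\langle\xi_j,v\rangle_+$, example $j$ reflects the velocity:
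$$v\leftarrow v-2\langle\omega_j,v\rangle\omega_j,\qquad\omega_j=\xi_j/\|\xi_j\|.$$
The rates are at most $\|\xi_j(0)\|+\tau$, so there are finitely many jumps. Set $u=-\int_0^\tau v\,dt$, so that $\xi_j(\tau)=\xi_j-u$.

*Symmetry.* Let $U(t)=\frac12\sum_j\|\xi_j(t)\|^2$ and $I_\pm=\int_0^\tau\sum_j\langle\xi_j,\pm v\rangle_+\,dt$. A trajectory is described by its initial state, its jump times $t_l$ and its jump indices $j_l$. Its density is proportional to
$$e^{-U(0)-I_+}\prod_l\langle\xi_{j_l}(t_l),v(t_l-)\rangle_+.$$
Reverse time and negate the velocity. This preserves the reference measure, because the initial state is mapped to the final one by translations of $\xi$ given $v$ and reflections of $v$ given $\xi$. The product is unchanged, since $\langle\xi_{j_l},-v(t_l+)\rangle=\langle\xi_{j_l},v(t_l-)\rangle$. The exponent becomes $-U(\tau)-I_-$, which is also unchanged, since $I_+-I_-=U(\tau)-U(0)$.

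The law of $(u,\xi)$ is therefore symmetric. Applying the argument to each time horizon also shows that the process is stationary.

*Leak size.* Generate the jumps from a unit-rate Poisson process of atoms $(t,j,y)$ with $y>0$, accepting an atom if $y\le\langle\xi_j,v\rangle$. The attacker draws the atoms with $y\le\lambda$ in advance, reads their examples, and ignores all other atoms. Their expected number is $N\lambda\tau=c_1k$. With probability at most $c_1$ there are more than $k$, and then the attacker reads nothing and sets $u=0$.

By stationarity, the exact process accepts an atom with $y>\lambda$ with probability at most $N\tau\,\mathbb E(Z-\lambda)_+\le N\tau e^{-\lambda^2/2}\le c_1$, where $Z$ is standard normal. So the attacker's law is within $2c_1$ of the symmetric one.

*Displacement.* The drift of $v$ due to example $j$ is $b_j=-2\|\xi_j\|\langle\omega_j,v\rangle_+^2\,\omega_j$. At a fixed time, the $\xi_j$ are independent standard normal vectors, independent of $v$. The norm $\|\xi_j\|$ is independent of $\omega_j$, and $\mathbb E\langle\omega_j,v\rangle_+^i\asymp(d')^{-i/2}$ for $i=3,4,6$. Hence
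$$\mathbb E[b_j\mid v]=-\gamma v\ \text{ with }\ \gamma\asymp1/d',\qquad\mathbb E\|b_j\|^2\le C/d'.$$
Let $\mathcal M$ be the compensated sum of the jumps of $v$ up to time $\tau$. Then
$$v(\tau)-v(0)=N\gamma u+\mathcal R+\mathcal M,\qquad\mathcal R=\int_0^\tau\sum_j(b_j+\gamma v)\,dt.\tag{9}$$
Put $V=N\tau/d'\ge1/c_1$. Conditional independence and Minkowski's inequality give $\mathbb E\|\mathcal R\|^2\le C\tau^2N/d'\le Cc_1V$.

The predictable variation of $\mathcal M$ is
$$\langle\mathcal M\rangle=4\int_0^\tau\sum_j\|\xi_j\|\langle\omega_j,v\rangle_+^3\,dt.$$
Thus $\mathbb E\|\mathcal M\|^2=\mathbb E\langle\mathcal M\rangle\asymp V$, and Minkowski's inequality gives $\mathbb E\langle\mathcal M\rangle^2\le CV^2$. Jumps have norm at most 2, so the quadratic variation $[\mathcal M]$ satisfies $\mathbb E([\mathcal M]-\langle\mathcal M\rangle)^2\le4\,\mathbb E\langle\mathcal M\rangle$.

The Burkholder–Davis–Gundy inequality in Hilbert space [18] states that $\mathbb E\|\mathcal M\|^4\le C\,\mathbb E([\mathcal M]^2)$, with $C$ independent of the dimension. Hence $\mathbb E\|\mathcal M\|^4\le CV^2$. By the Paley–Zygmund inequality, $\|\mathcal M\|\ge c_2\sqrt V$ with probability at least $2p$, where $c_2$ and $p$ do not depend on $c_1$.

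Choose $c_1\le p/16$ so small that $\|\mathcal R\|+2\le c_2\sqrt V/2$ except with probability $p$. By (9), with probability at least $p$,
$$\|u\|\ge\frac{c_2\sqrt V}{2N\gamma}\ge\frac{c\sqrt{N\tau d'}}N\ge\frac{c\sqrt{k\min\{k,d\}}}{N\lambda}.$$
Finally, $\|u\|\le\tau\le1$ always. ∎

**Lemma 7.** *If $1\le s\le N/2$, then $c\min\{\sqrt{d/N},(d/(N+s^2))^{1/4}\}$ is attainable. If $s=0$, then $c\sqrt{d/N}$ is attainable.*

*Proof.* For $s\ge1$, let $\epsilon^2=\min\{1/N,\ c_3/\sqrt{d(N+s^2)}\}$ with $c_3\le1$ a small constant. For $s=0$, let $\epsilon^2=1/N$.

*The symmetric law.* Draw disjoint sets $S,S'$ of $s$ positions each, uniformly at random, and let $O$ be the remaining positions. Set $z_j=0$ on $S$, $z_j=1$ on $S'$, and $z_j=\frac12$ on $O$. Draw $u\sim\mathcal N(0,\epsilon^2I_d)$. Independently draw $\eta_1,\dots,\eta_N\in\mathbb R^d$ whose $d$ coordinate vectors are independent $\mathcal N(0,I_N-\frac{\epsilon^2}4\mathbf 1_O\mathbf 1_O^\top)$. Put $\xi_j=z_ju+\eta_j$.

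Since $\xi_j-u=(1-z_j)(-u)+\eta_j$, exchanging $S$ with $S'$ shows that this law $\mathsf P$ is symmetric. The Paley–Zygmund inequality gives $\|u\|\ge\epsilon\sqrt d/2$ with probability at least $p=3/16$. Also $\mathbb E\|u\|\le\sqrt d$.

*The attack.* The attacker draws $S$, reads the $k$ examples in its complement $K$, and draws $u$ from $\mathsf P(\cdot\mid S,\xi_K)$. Under both laws, given $S$, the vectors $\xi_S$ are standard normal and independent of $(u,\xi_K)$. It therefore suffices to show that, given $S$, the law of $\xi_K$ under $\mathsf P$ is close to standard normal.

Given $S'$ as well, each coordinate vector of $\xi_K$ is centered Gaussian with covariance $I+A$, where
$$A=\epsilon^2\Big(zz^\top-\frac14\mathbf 1_O\mathbf 1_O^\top\Big)=\frac{\epsilon^2}2\big(\mathbf 1_{S'}\mathbf 1_K^\top+\mathbf 1_K\mathbf 1_{S'}^\top\big).$$
If $s=0$, then $A=0$ and the two laws coincide.

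*The second moment.* For $s\ge1$, the operator norm of $A$ is at most $\epsilon^2\sqrt{sk}\le\frac12$. Let $S''$ be an independent copy of $S'$ inside $K$, with matrix $A'$. Gaussian integration shows that the $\chi^2$-divergence from the standard normal law satisfies
$$1+\chi^2=\mathbb E\det(I-AA')^{-d/2}.$$
With $o=|S'\cap S''|$, we have
$$\operatorname{tr}(AA')=\frac{\epsilon^4}2(s^2+ko)\le\frac14.$$
Let $G=[\mathbf 1_{S'},\mathbf 1_K]^\top[\mathbf 1_{S''},\mathbf 1_K]$, and let $\Pi$ be the $2\times2$ matrix that exchanges coordinates. Sylvester's identity gives $\det(I-AA')=\det(I_2-Z)$ for $Z=\frac{\epsilon^4}4\Pi G\Pi G^\top$. Since $\det Z\ge0$ and $\operatorname{tr}Z=\operatorname{tr}(AA')$,
$$\det(I-AA')\ge1-\operatorname{tr}(AA')\ge e^{-2\operatorname{tr}(AA')}.$$

The overlap $o$ is hypergeometric with mean $s^2/k$. Comparison with the binomial law [17] gives $\mathbb Ee^{yo}\le e^{2ys^2/k}$ for $0\le y\le1$. Taking $y=d\epsilon^4k/2\le1$ yields
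$$1+\chi^2\le\exp\Big(\frac32d\epsilon^4s^2\Big)\le e^{2c_3^2}.$$
The total variation distance is at most $\frac12\sqrt{\chi^2}$, which is below $p/8$ for small $c_3$. Hence $\epsilon\sqrt d/4$ is attainable. ∎
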